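# C-STATIONARITY FOR AN INVERSE PROBLEM IN AMERICAN OPTIONS: A SHORT PROOF BY A SINGLE MULTIPLIER ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Tber derived conditions of C-stationarity type for a volatility identification problem by passing to the limit in the optimality systems of penalized-relaxed problems. A short, self-contained proof of their convergence theorem is given. The adjoint equation is tested once, with the difference of the adjoint state and the state, and the resulting estimate controls all complementarity relations. With $\gamma\to\infty$ the penalty parameter, $\alpha_\gamma\to0$ the relaxation parameter, and $\kappa_\gamma$ the multiplier of an auxiliary norm constraint, the proof requires $\gamma^2\alpha_\gamma\to\infty$ and $\sqrt\gamma\,\kappa_\gamma\to0$. Both conditions are weaker than the original ones.

**Key words.** American options, parabolic variational inequality, inverse problem, MPECs, C-stationarity, relaxation, penalization

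**AMS subject classifications.** 35R35, 35R30, 49K20, 90C33

## 1. Introduction

The holder of an American put may sell an asset for the strike price $K$ at any time up to maturity. In the Black–Scholes model, the value of this right solves a parabolic obstacle problem whose diffusion coefficient is determined by the volatility. Fitting that coefficient to observed prices is therefore a mathematical program with equilibrium constraints (MPEC). Standard constraint qualifications fail for such programs, and several stationarity concepts take the place of the usual multiplier rule [9].

Achdou [1] and Achdou and Pironneau [2] obtained optimality conditions for volatility calibration by penalizing the obstacle problem. Hintermüller and Tber [8] considered distributed observations and derived conditions of C-stationarity type. They relax the complementarity condition as in Bergounioux [3] (see Scholtes [10] for finite dimensions) and penalize the state constraint as in [7]. This combination goes back to the elliptic analysis of Hintermüller and Kopacka [6], and a related scheme for Allen–Cahn systems is studied in [5]. For a different route to optimality conditions for parabolic obstacle problems, based on directional differentiability, see Christof [4].

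The main result of [8], Theorem 5.2 there, states that stationary points of the approximating problems, which need not be minimizers, accumulate at a solution of a C-stationarity-type system. It is assumed that the relaxation parameter $\alpha_\gamma$ tends to zero as the penalty parameter $\gamma$ tends to infinity, and that

$$\frac1{\alpha_\gamma\sqrt\gamma}\le C,\qquad \gamma\kappa_\gamma\le C, \tag{1.1}$$

where $\kappa_\gamma$ is the multiplier of an auxiliary norm constraint. The proof uses a ten-part lemma of a priori bounds and repeated decompositions of the time-space domain. It also distinguishes whether or not the multiplier $r_\gamma$ of the relaxed constraint stays bounded.

We replace this analysis by one estimate. Let $y_\gamma$ be the state, $p_\gamma$ the adjoint state, and $\vartheta_\gamma$ the multiplier in the adjoint equation. The complementarity conditions bound $(\vartheta_\gamma,p_\gamma+r_\gamma y_\gamma)$ from above and $(\vartheta_\gamma,y_\gamma)$ from below. Since

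$$p_\gamma-y_\gamma=(p_\gamma+r_\gamma y_\gamma)-(1+r_\gamma)y_\gamma,$$

the test function $p_\gamma-y_\gamma$ uses both bounds with the right sign. It controls the adjoint state, the quantity $r_\gamma^2\alpha_\gamma$, and the violation of the state constraint at once. Each limiting complementarity relation then follows in a line or two, without decompositions or cases. Moreover, (1.1) can be weakened to

$$\varepsilon_\gamma:=\frac1{\gamma\sqrt{\alpha_\gamma}}+\sqrt\gamma\,\kappa_\gamma\longrightarrow0. \tag{1.2}$$

Indeed, (1.1) gives $\varepsilon_\gamma\le C(\gamma^{-3/4}+\gamma^{-1/2})$.

The setting and the conclusions are those of [8]. So are the idea of combining energy estimates with the signs of the multipliers and the routine compactness argument, which we include in full. As we recall, the product $\sqrt\gamma\,\kappa_\gamma$ already occurs in [6], with $\kappa_\gamma$ a prescribed regularization weight. Our contribution is the estimate in Lemma 4.1 and its use. No result of [8] is invoked.

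Section 2 fixes the forward model and the standard facts that we need. Section 3 recalls the approximating optimality system. The theorem is proved in section 4, and section 5 treats positive interest rates.

## 2. Forward model

Let $\Omega=(\underline x,\bar x)$ be a bounded interval of asset prices and $Q=(0,T)\times\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and we add the subscript $\Omega$ for those of $L^2(\Omega)$. Further, $a^\pm=\max(0,\pm a)$. We use the spaces

$$V=L^2(0,T;H_0^1(\Omega)),\qquad W=\{v\in V:\partial_tv\in V^*\},\qquad Z=\{v\in W:v(0)=0\},$$

$$\mathcal U=H^1(0,T;H^2(\Omega)),\qquad X=L^\infty(0,T;W^{1,\infty}(\Omega)),$$

with $\|v\|_V=\|\partial_xv\|$. Duality pairings are denoted by $\langle\cdot,\cdot\rangle$. Three classical facts will be needed.

**(F1)** $W$ embeds continuously in $C([0,T];L^2(\Omega))$, and for $v,w\in W$,
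$$\langle\partial_tv,w\rangle+\langle\partial_tw,v\rangle=(v(T),w(T))_\Omega-(v(0),w(0))_\Omega .$$

**(F2)** $W$ embeds compactly in $L^2(Q)$.

**(F3)** $\mathcal U$ embeds compactly in $X$.

For (F1) and (F2) see [11, Chap. III, sections 1 and 2]. Fact (F3) follows from the Arzelà–Ascoli theorem, because $\mathcal U$ embeds continuously in $C^{0,1/2}([0,T];H^2(\Omega))$ and $H^2(\Omega)$ embeds compactly in $C^1(\overline\Omega)$.

The unknown coefficient is $u=\sigma^2x^2/2$, where $\sigma$ is the local volatility. Given $0<\underline u<\bar u$ and $M>0$, it is sought in

$$U_{ad}=\{u\in\mathcal U:\ \underline u\le u\le\bar u,\ |\partial_xu|\le M\text{ a.e. in }Q\}.$$

This set is closed and convex in $\mathcal U$, is bounded in $X$, and contains the constant $\underline u$.

For $\tau>0$ let $y_0=e^{-\tau t}(K-x)^+$. For $u\in X$, $v\in L^2(0,T;H^1(\Omega))$, and $w\in V$, set

$$\langle\mathcal A'(u)v,w\rangle=\int_Q\partial_xv\,\partial_x(uw)\,dx\,dt,$$

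which is the weak form of $-u\,\partial_x^2v$. We define

$$\mathcal A(u)=\mathcal A'(u)+\tau,\qquad L(u)=\partial_t+\mathcal A(u),\qquad f(u)=-\mathcal A'(u)y_0 .$$

The expression $\mathcal A'(u)v$ is bilinear in $(u,v)$, and Poincaré's inequality gives

$$\|\mathcal A'(u)v\|_{V^*}\le C\|u\|_X\|\partial_xv\|. \tag{2.1}$$

As in [8], $\tau$ is fixed so large that, for some $\omega>0$, we have $\langle\mathcal A(u)v,v\rangle\ge\omega\|v\|_V^2$ for all $u\in U_{ad}$ and $v\in V$. By Young's inequality, $\tau\ge M^2/(2\underline u)$ suffices. With (F1) this yields

$$\langle L(u)v,v\rangle\ge\omega\|v\|_V^2+\tfrac12\|v(T)\|_\Omega^2-\tfrac12\|v(0)\|_\Omega^2\qquad\forall u\in U_{ad},\ v\in W. \tag{2.2}$$

Let $t$ be the time to maturity and $P$ the price of the put. At zero interest, $y=e^{-\tau t}P-y_0$ is governed by

$$L(u)y=f(u)+\xi,\quad y(0)=0,\quad y\ge0,\quad\xi\ge0,\quad(\xi,y)=0. \tag{2.3}$$

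## 3. Penalized-relaxed problem

Let $y_d\in L^2(Q)$, $y_T\in L^2(\Omega)$, and $\nu,R>0$. The inverse problem of [8] is to minimize

$$J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac12\|y(T)-y_T\|_\Omega^2+\tfrac\nu2\|u\|_{\mathcal U}^2$$

over $(y,u,\xi)\in W\times U_{ad}\times L^2(Q)$, subject to (2.3) and $\frac12\|\xi\|^2\le R$.

Fix $\bar\lambda\in L^2(Q)$ with $\bar\lambda\ge0$. In the penalized-relaxed problem, the constraint $y\ge0$ is dropped and $\frac1{2\gamma}\|(\bar\lambda-\gamma y)^+\|^2$ is added to $J$. The equation $(\xi,y)=0$ is replaced by $(\xi,y)\le\alpha_\gamma$, where $\alpha_\gamma>0$. The first-order system of this problem, (4.33)–(4.41) in [8], has the unknowns

$$(y_\gamma,u_\gamma,\xi_\gamma,p_\gamma,\mu_\gamma,r_\gamma,\kappa_\gamma)\in W\times U_{ad}\times L^2(Q)\times W\times L^2(Q)\times\mathbb R\times\mathbb R .$$

With the abbreviations

$$\lambda_\gamma=(\bar\lambda-\gamma y_\gamma)^+,\qquad\vartheta_\gamma=r_\gamma\xi_\gamma-\lambda_\gamma,$$

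it reads

$$L(u_\gamma)y_\gamma=f(u_\gamma)+\xi_\gamma,\qquad y_\gamma(0)=0, \tag{3.1}$$

$$-\partial_tp_\gamma+\mathcal A^*(u_\gamma)p_\gamma=y_\gamma-y_d+\vartheta_\gamma,\qquad p_\gamma(T)=y_\gamma(T)-y_T, \tag{3.2}$$

$$\nu(u_\gamma,\tilde u-u_\gamma)_{\mathcal U}-\langle\mathcal A'(\tilde u-u_\gamma)y_\gamma-f(\tilde u-u_\gamma),p_\gamma\rangle\ge0\qquad\forall\tilde u\in U_{ad}, \tag{3.3}$$

$$p_\gamma+r_\gamma y_\gamma=\mu_\gamma-\kappa_\gamma\xi_\gamma, \tag{3.4}$$

$$\xi_\gamma\ge0,\qquad\mu_\gamma\ge0,\qquad(\xi_\gamma,\mu_\gamma)=0, \tag{3.5}$$

$$\kappa_\gamma\ge0,\qquad\tfrac12\|\xi_\gamma\|^2\le R,\qquad\tfrac12\kappa_\gamma\|\xi_\gamma\|^2=\kappa_\gamma R, \tag{3.6}$$

$$r_\gamma\ge0,\qquad(\xi_\gamma,y_\gamma)\le\alpha_\gamma,\qquad r_\gamma(\xi_\gamma,y_\gamma)=r_\gamma\alpha_\gamma. \tag{3.7}$$

The differential equations hold in $V^*$, and $\mathcal A^*(u)$ is the adjoint of $\mathcal A(u):V\to V^*$. The theorem concerns arbitrary solutions of this system, so its derivation plays no role below.

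By (F1), equation (3.2) implies that for every $\varphi\in W$,

$$\langle L(u_\gamma)\varphi,p_\gamma\rangle+(\varphi(0),p_\gamma(0))_\Omega=(y_\gamma-y_d,\varphi)+(y_\gamma(T)-y_T,\varphi(T))_\Omega+(\vartheta_\gamma,\varphi). \tag{3.8}$$

## 4. First-order optimality conditions for the limit problem

We consider solutions of (3.1)–(3.7) along a sequence $\gamma\to\infty$ for which (1.2) holds. After discarding finitely many terms, we may assume that $\gamma\ge1$ and $\varepsilon_\gamma\le1$. The letter $C$ stands for constants independent of $\gamma$. Define $E_\gamma\ge0$ by

$$E_\gamma^2=\|p_\gamma\|_V^2+\|p_\gamma(0)\|_\Omega^2+r_\gamma^2\alpha_\gamma+\frac{1+r_\gamma}{\gamma}\|\lambda_\gamma\|^2 .$$

This definition and that of $\varepsilon_\gamma$ give

$$\kappa_\gamma\|\lambda_\gamma\|+\frac{r_\gamma}\gamma\le\varepsilon_\gamma E_\gamma . \tag{4.1}$$

From $\lambda_\gamma=(\bar\lambda-\gamma y_\gamma)^+$ and $\bar\lambda\ge0$ we also have, a.e. in $Q$,

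$$\gamma y_\gamma^-\le\lambda_\gamma,\qquad\gamma\lambda_\gamma y_\gamma=\lambda_\gamma(\bar\lambda-\lambda_\gamma)\le\tfrac12(\bar\lambda^2-\lambda_\gamma^2). \tag{4.2}$$

**LEMMA 4.1.** *Solutions of (3.1)–(3.7) for which (1.2) holds satisfy*

$$\|y_\gamma\|_W\le C,\qquad E_\gamma\le C,\qquad-C\le(\vartheta_\gamma,p_\gamma)\le C\varepsilon_\gamma .$$

*Proof.* We omit the index $\gamma$. By (2.1) and (3.6), $f(u)+\xi$ is bounded in $V^*$. Testing (3.1) with $y$ and using (2.2) bounds $y$ in $V$. The equation then bounds $y$ in $W$, and (F1) bounds $y(T)$ in $L^2(\Omega)$.

From (3.4)–(3.6) we obtain

$$(\vartheta,p+ry)=(r\xi-\lambda,\mu-\kappa\xi)=\kappa(\lambda,\xi)-(\lambda,\mu)-r\kappa\|\xi\|^2\le\sqrt{2R}\,\kappa\|\lambda\|, \tag{4.3}$$

and from (3.7) and (4.2),

$$(\vartheta,y)=r\alpha-(\lambda,y)\ge r\alpha+\frac{\|\lambda\|^2-\|\bar\lambda\|^2}{2\gamma}. \tag{4.4}$$

Now take $\varphi=p-y$ in (3.8). Since $\varphi(0)=p(0)$ and $\varphi(T)=-y_T$, equation (3.1) gives

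$$\langle L(u)p,p\rangle+\|p(0)\|_\Omega^2=\langle f(u)+\xi,p\rangle+(y-y_d,p-y)-(y(T)-y_T,y_T)_\Omega+(\vartheta,p-y).$$

By (2.2) and the bounds already obtained,

$$\omega\|p\|_V^2+\tfrac12\|p(0)\|_\Omega^2\le C(1+E)+(\vartheta,p-y). \tag{4.5}$$

Insert $(\vartheta,p-y)=(\vartheta,p+ry)-(1+r)(\vartheta,y)$ and apply (4.3) and (4.4). This yields

$$\omega\|p\|_V^2+\tfrac12\|p(0)\|_\Omega^2+(1+r)\Big(r\alpha+\frac{\|\lambda\|^2}{2\gamma}\Big)\le C\Big(1+E+\kappa\|\lambda\|+\frac r\gamma\Big).$$

The left-hand side is at least $\min(\omega,\frac12)E^2$. By (4.1), the right-hand side is at most $C(1+E)$. Hence $E\le C$.

Finally, (4.4) and (4.5) show that $(\vartheta,p)=(\vartheta,p-y)+(\vartheta,y)\ge-C$, while (4.3), (4.4), and (4.1) give

$$(\vartheta,p)=(\vartheta,p+ry)-r(\vartheta,y)\le C\Big(\kappa\|\lambda\|+\frac r\gamma\Big)\le C\varepsilon .\qquad\square$$

The next result contains [8, Thm. 5.2], since (1.1) implies (1.2). We correct evident misprints in that statement: $\xi^*$ and its norm refer to $L^2(Q)$, $y_\gamma^+$ is the positive part of $y_\gamma$, and all limits are taken as $\gamma\to\infty$.

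**THEOREM 4.2.** *Let $(y_\gamma,u_\gamma,\xi_\gamma,p_\gamma,\mu_\gamma,r_\gamma,\kappa_\gamma)$ solve (3.1)–(3.7) along a sequence $\gamma\to\infty$. Suppose that $\alpha_\gamma\to0$ and that (1.2) holds. Then there is $(y^*,u^*,\xi^*,p^*,\vartheta^*)\in W\times U_{ad}\times L^2(Q)\times V\times W^*$ such that, along a subsequence,*

$$u_\gamma\rightharpoonup u^*\text{ in }\mathcal U,\quad\xi_\gamma\rightharpoonup\xi^*\text{ in }L^2(Q),\quad y_\gamma\rightharpoonup y^*\text{ in }W,\quad p_\gamma\rightharpoonup p^*\text{ in }V,\quad\vartheta_\gamma\overset{*}{\rightharpoonup}\vartheta^*\text{ in }W^*, \tag{4.6}$$

$$u_\gamma\to u^*\text{ in }X,\qquad y_\gamma\to y^*\text{ in }V,\qquad y_\gamma(T)\to y^*(T)\text{ in }L^2(\Omega). \tag{4.7}$$

*The limit satisfies*

$$L(u^*)y^*=f(u^*)+\xi^*\text{ in }V^*,\qquad y^*(0)=0, \tag{4.8}$$

$$\langle L(u^*)\varphi,p^*\rangle=(y^*-y_d,\varphi)+(y^*(T)-y_T,\varphi(T))_\Omega+\langle\vartheta^*,\varphi\rangle\qquad\forall\varphi\in Z, \tag{4.9}$$

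$$\nu(u^*,\tilde u-u^*)_{\mathcal U}-\langle\mathcal A'(\tilde u-u^*)y^*-f(\tilde u-u^*),p^*\rangle\ge0\qquad\forall\tilde u\in U_{ad}, \tag{4.10}$$

$$y^*\ge0,\qquad\xi^*\ge0,\qquad(\xi^*,y^*)=0,\qquad\tfrac12\|\xi^*\|^2\le R, \tag{4.11}$$

*and along the same subsequence,*

$$\lim_{\gamma\to\infty}(p_\gamma,\xi_\gamma)=0,\qquad\lim_{\gamma\to\infty}(\vartheta_\gamma,y_\gamma^+)=0,\qquad\lim_{\gamma\to\infty}(\vartheta_\gamma,p_\gamma)\le0. \tag{4.12}$$

*Proof.* (1) *Choice of the subsequence.* By Lemma 4.1 and (2.1), identity (3.8) gives $|(\vartheta_\gamma,\varphi)|\le C\|\varphi\|_W$ for all $\varphi\in W$. Likewise, (3.3) with $\tilde u=\underline u$ gives $\nu\|u_\gamma\|_{\mathcal U}^2\le C(1+\|u_\gamma\|_{\mathcal U})$. Thus all five sequences in (4.6) are bounded in Hilbert spaces, and the numbers $(\vartheta_\gamma,p_\gamma)$ are bounded as well. We choose a subsequence along which (4.6) holds and these numbers converge.

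Closed convex sets are weakly closed, so $u^*\in U_{ad}$, $y^*\in Z$, $\xi^*\ge0$, and $\frac12\|\xi^*\|^2\le R$. By (F2) and (F3), $y_\gamma\to y^*$ in $L^2(Q)$ and $u_\gamma\to u^*$ in $X$.

(2) *Passage to the limit in (3.1)–(3.3).* Rewrite the state equation as

$$L(u^*)y_\gamma=f(u^*)+\xi_\gamma+h_\gamma,\qquad h_\gamma=\mathcal A'(u^*-u_\gamma)(y_\gamma+y_0).$$

By (2.1), $h_\gamma\to0$ in $V^*$, so taking weak limits gives (4.8). Subtract (4.8) and test with $e_\gamma=y_\gamma-y^*\in Z$. By (2.2),

$$\omega\|e_\gamma\|_V^2+\tfrac12\|e_\gamma(T)\|_\Omega^2\le(\xi_\gamma-\xi^*,e_\gamma)+\langle h_\gamma,e_\gamma\rangle\longrightarrow0,$$

which completes (4.7).

By (2.1) and (4.7), the functionals paired with $p_\gamma$ in (3.8) and (3.3) converge strongly in $V^*$ for fixed $\varphi$ and $\tilde u$. Hence (3.8) with $\varphi\in Z$ yields (4.9). Also, (3.3) yields (4.10), because $\liminf\|u_\gamma\|_{\mathcal U}\ge\|u^*\|_{\mathcal U}$.

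(3) *Complementarity.* The bound $E_\gamma\le C$, together with (4.1) and (4.2), gives

$$r_\gamma\alpha_\gamma\le C\sqrt{\alpha_\gamma},\qquad\|y_\gamma^-\|\le\frac{\|\lambda_\gamma\|}{\gamma}\le\frac C{\sqrt\gamma},\qquad r_\gamma\|y_\gamma^-\|\le\Big(\frac{r_\gamma}\gamma\Big)^{1/2}\Big(\frac{r_\gamma\|\lambda_\gamma\|^2}\gamma\Big)^{1/2}\le C\sqrt{\varepsilon_\gamma}.$$

In particular $y^*\ge0$. Therefore $0\le(\xi^*,y^*)=\lim(\xi_\gamma,y_\gamma)\le\lim\alpha_\gamma=0$, and (4.11) is proved.

Multiplying (3.4) by $\xi_\gamma$ and using $\kappa_\gamma\le\varepsilon_\gamma$, we find

$$(p_\gamma,\xi_\gamma)=-r_\gamma\alpha_\gamma-\kappa_\gamma\|\xi_\gamma\|^2\longrightarrow0 .$$

Since $y_\gamma^+=y_\gamma+y_\gamma^-$, and since $0\le\lambda_\gamma y_\gamma^+\le\bar\lambda^2/(2\gamma)$ by (4.2),

$$(\vartheta_\gamma,y_\gamma^+)=r_\gamma\alpha_\gamma+(\xi_\gamma,r_\gamma y_\gamma^-)-(\lambda_\gamma,y_\gamma^+)\longrightarrow0 .$$

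The last relation in (4.12) follows from the bound $(\vartheta_\gamma,p_\gamma)\le C\varepsilon_\gamma$ in Lemma 4.1. $\square$

## 5. Extensions

The restriction to zero interest, taken over from [8], makes the model rather special. For $K\in\Omega$, one has

$$\langle f(u),w\rangle=\int_0^Te^{-\tau t}u(t,K)\,w(t,K)\,dt,$$

so $f(u)\ge0$, and the weak maximum principle gives $y_\gamma\ge0$. We have not used this fact, and for that reason the proof also covers a positive interest rate $\varrho$.

In that case $\mathcal A(u)$ is replaced by $\mathcal A(u)+\varrho(1-x\partial_x)$, and the fixed function $-\varrho Ke^{-\tau t}\chi_{\{x<K\}}$ is added to the right-hand sides of the state equations in (2.3), (3.1), and (4.8). The additional operator is bounded from $V$ to $V^*$ and does not depend on $u$. It preserves (2.2), because

$$\varrho\,(v-x\partial_xv,v)=\tfrac32\varrho\|v\|^2\ge0\qquad\forall v\in V.$$

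The additional source belongs to $L^2(Q)$ and cancels when the state equations are subtracted in step (2). Consequently, Lemma 4.1 and Theorem 4.2 hold for the modified system under the same assumptions and with the same proofs.
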